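# ON THE SUPPORT PRINCIPLE FOR SET-VALUED CONSTRAINTS WITH NONCONVEX VALUES

Claude

*Autonomous unpublished manuscript*

*Summary.* A locally Lipschitz function is minimized subject to $x\in S$, $0\in F(x)\subset\mathbf R^m$, where $S$ and the values of $F$ are closed. We ask whether the multiplier in the adjoint inclusion, formed with Clarke's normal cone to the graph of $F$, can be chosen normal to the value of $F$ at the solution. Under an exact penalty assumption this is always possible. Without a constraint qualification we consider pseudo-Lipschitz maps whose values are $\kappa$-Lipschitz retracts; $\kappa=1$ is the convex case. For each $\kappa>1$, the Fritz John form of the principle (with Clarke's normals) holds for all such maps and all closed sets $S$ if and only if $m\le2$. If $S$ is a Lipschitz retract too, it holds for every $m$.

*Keywords:* Set-valued map, adjoint map, support principle, Lipschitz retract, nonrectifiable curve.

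*AMS Subject Classification:* Primary: 49J53, Secondary: 49K27, 90C30.

## 1. INTRODUCTION

We study the problem

$$f(x)\to\inf\quad\text{subject to}\quad 0\in F(x),\ x\in S, \tag{1.1}$$

where $f[\mathbf R^n\to\mathbf R]$ is locally Lipschitz, $S$ is closed and $F[\mathbf R^n\to2^{\mathbf R^m}]$ has closed values. At a local solution $\hat x$, the *support principle* asks for a multiplier $y^*$ which solves an adjoint inclusion and is at the same time normal to $F(\hat x)$. For convex-valued maps this is classical [3], [10], [12].

Outrata [9] derived the adjoint inclusion without convexity, under a constraint qualification. To obtain normality he assumed that the graph of $F$ is regular in the sense of Clarke. The later theory of limiting coderivatives gives a sharper adjoint inclusion. It obtains normality from convexity of the values [7, Thm. 1.34], or from *normal semicontinuity*, which requires that limits of normals to nearby values be normal to $F(\hat x)$ [7, Sect. 5.3]. The latter fails already for the Lipschitz graphs $F(x)=\{y\in\mathbf R^2\mid y_2=(|x|-|y_1|)_+\}$ at $\hat x=0$.

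These hypotheses force *every* admissible $y^*$ to be normal to $F(\hat x)$. We ask whether, without them, *some* admissible $y^*$ is. We have not found this question in the literature.

Sect. 2 gives a positive answer for arbitrary $F$, provided the constraint admits an exact penalty. Sects. 3 and 4 treat problems without a constraint qualification, for pseudo-Lipschitz $F$ whose values are $\kappa$-Lipschitz retracts. Let $d$ be the dimension of Clarke's tangent cone to $F(\hat x)$ at $0$. The principle then holds for all closed $S$ exactly when $\kappa=1$ or $d\in\{0,m-1,m\}$. Sect. 5 applies the results to discrete-time inclusions.

Several ideas are borrowed. Sect. 2 rests on a uniform version of the fact that a Clarke tangent vector plus a contingent vector is contingent [1, Sect. 4.1]. The use of Brouwer's theorem follows Halkin [4], and Lemma 3.2 is an elementary quantitative substitute for Michael's finite-dimensional selection theorem [6]. Bressan [2] showed in $\mathbf R^4$ that Clarke's cone need not be compatible with such topological arguments; see [8] for recent compatibility conditions. Our counterexample for $m=3$ uses a mechanism related to Whitney's function [13].

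All norms are Euclidean and $B$ is the closed unit ball. As in [9], $T_\Omega$, $C_\Omega$ and $N_\Omega$ are the contingent cone, Clarke's tangent cone and Clarke's normal cone, and $\partial f$ is Clarke's generalized gradient. Its support function at $\hat x$ is $f^\circ$. The limiting objects [11] are $N^L_\Omega\subset N_\Omega$ and $\partial^Lf\subset\partial f$. For a feasible point $\hat x$ we write

$$G=\operatorname{graph}F,\quad K=F(\hat x),\quad C=C_G(\hat x,0),\quad E=C_K(0),\quad f_1(x)=\operatorname{dist}_{F(x)}(0).$$

**Definition 1.1.** The *adjoint map* is $F^*(y^*;\hat x,0)=\{x^*\mid(x^*,-y^*)\in N_G(\hat x,0)\}$. A nonzero pair $(\lambda,y^*)\in\mathbf R_+\times\mathbf R^m$ is a *support multiplier* at $\hat x$ if

$$0\in\lambda\,\partial f(\hat x)+F^*(y^*;\hat x,0)+N_S(\hat x),\qquad y^*\in-N_{F(\hat x)}(0). \tag{1.2}$$

## 2. OPTIMALITY CONDITIONS UNDER EXACT PENALIZATION

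We use the following hypothesis.

(P) For some $r>0$, the function $f(x)+r\operatorname{dist}_G(x,0)$ has a local minimum over $S$ at $\hat x$.

It follows from the assumptions of [9]. There $f_1$ is Lipschitz near $\hat x$, with a constant $L$, and Ioffe regularity or calmness makes $\hat x$ a local minimizer of $f+r'f_1$ over $S$. For $(x',y')\in G$ and $x,x'$ near $\hat x$ one has $f_1(x)\le|y'|+L|x-x'|$, which gives (P).

**Proposition 2.1.** *Let $\hat x$ be feasible and let* (P) *hold. Then there is $y^*$ such that*

$$0\in\partial^Lf(\hat x)+F^*(y^*;\hat x,0)+N^L_S(\hat x),\qquad y^*\in-N^L_{F(\hat x)}(0). \tag{2.1}$$

*In particular, $(1,y^*)$ is a support multiplier.*

The following lemma will be used throughout.

**Lemma 2.1.** *Let $\hat z\in\Omega$ and $\varepsilon>0$. Then $\operatorname{dist}_\Omega(z+c)\le\varepsilon|c|$ for all $z\in\Omega$ near $\hat z$ and all sufficiently small $c\in C_\Omega(\hat z)$.*

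Proof. Otherwise the inequality fails along sequences $z_i\to\hat z$, $c_i\to0$ with $c_i/|c_i|\to c\in C_\Omega(\hat z)$. Then $\operatorname{dist}_\Omega(z_i+|c_i|c)\ge\varepsilon|c_i|/2$ for large $i$, contrary to the definition of $C_\Omega(\hat z)$. □

Proof of Prop. 2.1. Put $D(x,v)=\operatorname{dist}_C(x-\hat x,-v)$. Let $x\in S$ and $v\in K$, and let $c$ be the projection of $(x-\hat x,-v)$ onto the closed convex cone $C$. Then $|c|\le|(x-\hat x,v)|$, and the distance from $(x,0)$ to $(\hat x,v)+c$ is $D(x,v)$. Since $(\hat x,v)\in G$, Lemma 2.1 gives

$$\operatorname{dist}_G(x,0)\le D(x,v)+o(|(x-\hat x,v)|).$$

By (P),

$$f(x)+rD(x,v)\ge f(\hat x)-o(|(x-\hat x,v)|)\qquad\text{for }(x,v)\in S\times K.$$

Thus $0$ is a Fréchet subgradient at $(\hat x,0)$ of the sum of $f+rD$ and the indicator function of $S\times K$. The limiting sum rule [11, 10.9 and 6.41] yields

$$0\in\partial^Lf(\hat x)\times\{0\}+r\,\partial D(\hat x,0)+N^L_S(\hat x)\times N^L_K(0).$$

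The function $D$ is convex. Its subgradients at $(\hat x,0)$ are the pairs $(x^*,y^*)$ with $(x^*,-y^*)\in N_G(\hat x,0)\cap B$. This proves (2.1). □

**Corollary.** *If in addition the single set $F(\hat x)$ is convex, then $\langle y^*,y\rangle\ge0$ for all $y\in F(\hat x)$.*

So the existence of a multiplier as in [9, Prop. 2.2 and its Corollary] requires neither Clarke regularity of the graph nor the selection hypothesis (iii) of that paper.

**Example 2.1.** The one remaining convexification in (2.1) is necessary. Let $S=\mathbf R$, $f(x)=-x$, $F(x)=\{y\in\mathbf R\mid|y|\ge x\}$ and $\hat x=0$. Then $f_1(x)=x_+$ and (P) holds. Since $F(0)=\mathbf R$, normality forces $y^*=0$, and we need $(1,0)$ to be normal to $G$. But $N^L_G(0,0)$ consists of the two rays through $(1,1)$ and $(1,-1)$.

## 3. OPTIMALITY CONDITIONS WITHOUT A CONSTRAINT QUALIFICATION

We now drop (P) and assume that $F$ is pseudo-Lipschitz:

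(L) The function $(x,y)\mapsto\operatorname{dist}_{F(x)}(y)$ is Lipschitz near $(\hat x,0)$.

This alone is not enough. Take $S=\mathbf R$, $f(x)=x$ and $F(x)=\{y\in\mathbf R\mid|y|\ge x^2\}$. The only feasible point is $0$, normality gives $y^*=0$, and $C\supset\mathbf R\times\{0\}$ then gives $\lambda=0$. We therefore restrict the shape of the values.

A closed set $\Omega$ is a *$\kappa$-retract on a ball $U$* if some $\kappa$-Lipschitz map $\rho[U\to\Omega]$ fixes every point of $\Omega\cap U$.

(R$_\kappa$) There is a ball $U$ centred at $0$ on which $F(x)$ is a $\kappa$-retract for all $x$ near $\hat x$.

The retractions $\rho_x$ need not depend continuously on $x$. Convex values satisfy (R$_1$). Conversely, (R$_1$) makes $F(x)\cap U$ convex, because a nonexpansive map fixing two points fixes the segment between them. For $\kappa>1$ the hypothesis admits, for instance, uniformly Lipschitz graphs and epigraphs.

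**Proposition 3.1.** *Let $\hat x$ be a local solution of* (1.1)*, let* (L) *and* (R$_\kappa$) *hold, and put $d=\dim E$. A support multiplier exists in each of the following cases:*

(a) *$S$ is a $\kappa'$-retract on a ball centred at $\hat x$, for some $\kappa'$;*

(b) *$d\ge m-1$;*

(c) *$d=0$ or $\kappa=1$.*

*In particular, a support multiplier exists for every closed $S$ if $m\le2$.*

Case (c) is essentially known and is included for completeness. The other cases need two lemmas.

**Lemma 3.1.** *Suppose that no support multiplier exists. Then for all $b\in\mathbf R^m$ and $\eta>0$ there are $h,h',k$ with*

$$h\in C_S(\hat x),\quad(h',k)\in C,\quad|h-h'|\le\eta,\quad f^\circ(h)\le-1,\quad b-k\in E. \tag{3.1}$$

Proof. It suffices to show that the nonempty convex set

$$Z=\{(s,k+e)\mid s\ge f^\circ(h),\ h\in C_S(\hat x),\ (h',k)\in C,\ |h-h'|\le\eta,\ e\in E\}$$

is all of $\mathbf R^{1+m}$. If it is not, there are $(\lambda,y^*)\ne0$ and $R\ge0$ with $\lambda s+\langle y^*,b\rangle\ge-R\eta$ for all $(s,b)\in Z$. Necessarily $\lambda\ge0$ and $y^*\in-N_K(0)$. By positive homogeneity,

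$$\lambda f^\circ(h)+\langle y^*,k\rangle+R|h-h'|\ge0\qquad\text{for }h\in C_S(\hat x),\ (h',k)\in C.$$

So this finite convex function attains its minimum over $C_S(\hat x)\times C$ at the origin. The optimality condition of convex analysis provides $x^*$ with

$$0\in\lambda\partial f(\hat x)+x^*+N_S(\hat x),\qquad(x^*,-y^*)\in N_G(\hat x,0).$$

Hence $(\lambda,y^*)$ is a support multiplier, a contradiction. □

By (L) and (R$_\kappa$), there are a neighbourhood $X$ of $\hat x$ and numbers $L,\varrho>0$ such that $\varrho B\subset U$ and, for $x,x'\in X$ and $|y|\le\varrho$,

$$|\operatorname{dist}_{F(x)}(y)-\operatorname{dist}_{F(x')}(y)|\le L|x-x'|,\qquad|\rho_x(y)-y|\le(\kappa+1)\operatorname{dist}_{F(x)}(y). \tag{3.2}$$

For the second inequality, compare $y$ with a nearest point of $F(x)$, which lies in $U$ if $X$ and $\varrho$ are small. Put $\nu=2^m$ and $c_0=2(\kappa+2)^\nu$.

**Lemma 3.2.** *Let $P\subset\mathbf R^m$ be compact, let $\xi[P\to X]$ and $g[P\to\mathbf R^m]$ be continuous, and let $0<\omega\le\delta$. Assume that $\operatorname{dist}_{F(\xi(p))}(g(p))\le\delta$ and $|g(p)|+c_0\delta\le\varrho$ on $P$. Then there is a continuous map $y[P\to\mathbf R^m]$ with*

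$$|y(p)-g(p)|\le c_0\delta,\qquad\operatorname{dist}_{F(\xi(p))}(y(p))\le c_0\omega\qquad(p\in P).$$

Proof. Take a fine cubical grid and list the cubes meeting $P$. For the $j$-th cube choose a continuous function $\theta_j$ with values in $[0,1]$, equal to $1$ on the cube and to $0$ outside the open concentric cube of double side. At each $p\in P$ some $\theta_j$ equals $1$, and at most $\nu$ of them are nonzero. Let $x_j$ be a value of $\xi$ on the $j$-th cube. If the grid is fine enough, $L|\xi(p)-x_j|\le\omega$ whenever $\theta_j(p)>0$. Define

$$y_0=g,\qquad y_j=y_{j-1}+\theta_j\,(\rho_{x_j}(y_{j-1})-y_{j-1}),$$

and let $y$ be the last of these maps.

Fix $p$ and put $a_j=\operatorname{dist}_{F(\xi(p))}(y_j(p))+\omega$, so that $a_0\le2\delta$. At a step with $\theta_j(p)>0$, (3.2) gives

$$|y_j(p)-y_{j-1}(p)|\le(\kappa+1)a_{j-1},\qquad a_j\le(\kappa+2)a_{j-1}.$$

There are at most $\nu$ such steps, so the total displacement is at most $c_0\delta$. By induction, all the points stay in $\varrho B$, where (3.2) applies. At a step with $\theta_j(p)=1$ we have $y_j(p)\in F(x_j)$ and hence $a_j\le2\omega$. The later steps increase this to at most $c_0\omega$. □

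Proof of Prop. 3.1. We treat (a) and (b) together. Suppose that no support multiplier exists, and fix $\eta>0$ with $3L\eta c_0<1$. We shall construct the following objects:

- a compact convex set $P$ with $B\subset P\subset\mathbf R^m$;
- affine maps $h,h',k$ on $P$ which satisfy (3.1) at every $p\in P$, with $b=p$ and with $3\eta$ in place of $\eta$;
- for all small $t>0$, continuous maps $\xi_t[P\to S]$ with $\xi_t(p)=\hat x+th(p)+o(t)$.

Here and below, $o(t)$ is uniform in $p$.

*Construction in case* (a). Let $P$ be a simplex containing $B$. Apply Lemma 3.1 to its vertices and interpolate affinely. Let $\xi_t(p)$ be the image of $\hat x+th(p)$ under the retraction onto $S$. The retraction moves this point by at most $(\kappa'+1)\operatorname{dist}_S(\hat x+th(p))$, which is $o(t)$ by Lemma 2.1.

*Construction in case* (b). Choose an $(m-1)$-dimensional subspace $H$ of the span of $E$, and a unit vector $\ell\perp H$. A suitable point $e_0$ of the relative interior of $E$ satisfies $e_0+(B\cap H)\subset E$. Put

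$$P=\{v+(s-1)\ell\mid v\in B\cap H,\ 0\le s\le2\}.$$

Let $(h_0,h_0',k_0)$ and $(h_1,h_1',k_1)$ be given by Lemma 3.1 for $b=-\ell-e_0$ and $b=\ell$, respectively. For $p=v+(s-1)\ell$ put $h(p)=h_0+sh_1$, and define $h'(p)$ and $k(p)$ in the same way. Then

$$p-k(p)=(v+e_0)+(-\ell-e_0-k_0)+s(\ell-k_1)\in E,$$

and the other relations in (3.1) follow by sublinearity. Since $h(p)$ depends on $s$ only, we need only a curve in $S$.

Put $M=|h_0|+2|h_1|+3$. By Lemma 2.1 there is $\varepsilon(t)\to0$ such that $\operatorname{dist}_S(\hat x+th_0)\le\varepsilon(t)t$ and

$$\operatorname{dist}_S(x+\alpha h_1)\le\varepsilon(t)\alpha\qquad\text{for }x\in S,\ |x-\hat x|\le Mt,\ 0\le\alpha\le2t.$$

For an integer $J$, let $x^0$ be a nearest point of $S$ to $\hat x+th_0$, and let $x^{i+1}$ be a nearest point of $S$ to $x^i+(2t/J)h_1$. If $\varepsilon(t)\le1$, induction gives

$$|x^i-\hat x-t(h_0+(2i/J)h_1)|\le(1+2i/J)\,\varepsilon(t)t\qquad(0\le i\le J).$$

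The polygons through these points, parametrized on $[0,2]$, are equi-Lipschitz. As $J\to\infty$, a subsequence converges to a curve $\gamma_t$ in $S$ with $|\gamma_t(s)-\hat x-t(h_0+sh_1)|\le3\varepsilon(t)t$. Put $\xi_t(p)=\gamma_t(s)$.

*The contradiction.* By Lemma 2.1 for $K$, there is a point $t(p-k(p))+o(t)$ in $K$. By the same lemma for $G$, we may add $t(h'(p),k(p))$ to the corresponding point of $G$, up to an error $o(t)$. Thus $G$ contains a point $(\hat x+th'(p),tp)+o(t)$. By (3.2), for small $t$,

$$\operatorname{dist}_{F(\xi_t(p))}(tp)\le3L\eta t+o(t)\le t/c_0.$$

Moreover, $f(\xi_t(p))\le f(\hat x)-t+o(t)<f(\hat x)$ on $P$.

Fix such a $t$ and apply Lemma 3.2 with $g(p)=tp$ and $\delta=t/c_0$. The map $p\mapsto p-y(p)/t$ sends $P$ into $B\subset P$. At a Brouwer fixed point we have $y(p)=0$, so $f_1(\xi_t(p))\le c_0\omega$. Since $\omega$ is arbitrarily small and $P$ is compact, $f_1(\xi_t(p))=0$ for some $p$. So there are feasible points arbitrarily near $\hat x$ with a smaller objective value, which is impossible.

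*Case* (c). By (L), the set $G$ is locally closed and $N^L_G(\hat x,0)$ contains no pair $(x^*,0)$ with $x^*\ne0$ [11, 9.40]. The point $(\hat x,0)$ locally minimizes $f$ over $G\cap(S\times\{0\})$. The intersection rule for limiting normals [11, 6.42], or the failure of its qualification condition, therefore gives $(\lambda,y^*)\ne0$ and $x^*$ with

$$\lambda\in\{0,1\},\qquad0\in\lambda\partial f(\hat x)+x^*+N_S(\hat x),\qquad(x^*,-y^*)\in N^L_G(\hat x,0).$$

If $d=0$, then $N_K(0)=\mathbf R^m$ and we are done. If $\kappa=1$, approximate $(x^*,-y^*)$ by Fréchet normals $(x_i^*,-y_i^*)$ at points $(x_i,y_i)\to(\hat x,0)$ of $G$. By convexity, $\langle y_i^*,y-y_i\rangle\ge0$ on $F(x_i)\cap U$. By (L), this passes to the limit for all $y\in K$ near $0$. Hence $y^*\in-N_K(0)$. □

## 4. COUNTEREXAMPLES

For general closed $S$, cases (b) and (c) cannot be extended to any further triple $(m,d,\kappa)$.

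**Proposition 4.1.** *Let $\kappa>1$ and $1\le d\le m-2$. There is a problem* (1.1) *with linear $f$ and local solution $\hat x=0$ such that:*

- *$F$ is Lipschitz near $0$ in the Hausdorff distance;*
- *for $x$ near $0$, the set $F(x)$ is a $\kappa$-Lipschitz retract of $\mathbf R^m$;*
- *$F(0)$ is a linear subspace of dimension $d$;*
- *there is no support multiplier at $0$.*

**Corollary.** *Fix $\kappa>1$ and $m$. Support multipliers exist at the local solutions of all problems* (1.1) *satisfying* (L) *and* (R$_\kappa$) *if and only if $m\le2$.*

The main case is $m=3$, $d=1$. Each value of $F$ will be a curve whose arcs are only slightly longer than their chords, and yet feasibility will confine two of the variables to a nonrectifiable curve.

Let $\chi$ be smooth, with $0\le\chi\le1$, $|\chi'|\le2$, $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Put

$$W(a,s)=\sum_{j\ge0}2^{-j}\chi(2^j(s-a))\sin(2^js),\qquad\Gamma=\{(a,aW(a,a))\mid a\in\mathbf R\}.$$

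The function $W$ is continuous, $|W|\le2$ and $W(0,0)=0$. By Hardy's theorem [5], $W(a,a)=\sum2^{-j}\sin(2^ja)$ has a finite derivative at no point. Hence every subarc of $\Gamma$ has infinite length.

**Lemma 4.1.** *The function $W$ is $2$-Lipschitz in $a$ and locally absolutely continuous in $s$. For every $a$ and every bounded interval $I$ there is a number $A$ with*

$$\int_I|\partial_sW(a,s)-A|\,ds\le9|I|.$$

Proof. Let $r=|s-a|>0$. The series is then locally finite, and at most one index satisfies $1<2^jr<2$. This gives $|\partial_aW|\le2$. With $A(r)=\sum_{2^jr\le1}\cos(2^ja)$ it also gives

$$|\partial_sW(a,s)-A(r)|\le3+\sum_{2^jr\le1}2^jr\le5.$$

Further, $|A(r)-A(R)|\le1+\log_2(R/r)$ for $r\le R$. So $\partial_sW$ is locally integrable, and the first two assertions follow from the continuity of $W$.

Take $R=\max_{s\in I}|s-a|$ and $A=A(R)$. The integral of $\log_2(R/|s-a|)$ over $I$ is at most $|I|/\ln2$ if $a\notin I$, and at most $2R/\ln2\le3|I|$ if $a\in I$. The estimate follows. □

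Let $\Delta=\operatorname{dist}_\Gamma$. For $\sigma=\pm1$, $\delta>0$ and $z\in\mathbf R^2$ define

$$\psi^\sigma_\delta(z)=\inf_\gamma\int_\gamma\Big(|\gamma_1|+\frac{\Delta(\gamma)}{\delta}\Big)\,|d\gamma|,$$

where $\gamma$ runs over the rectifiable curves from the half-plane $\{\sigma z_1\ge0\}$ to $z$. This function is nonnegative, vanishes on that half-plane, and is locally Lipschitz in $z$. For $\delta\le\delta'$ we have $\psi^\sigma_{\delta'}\le\psi^\sigma_\delta\le(\delta'/\delta)\psi^\sigma_{\delta'}$. So it is nonincreasing in $\delta$ and jointly continuous.

**Lemma 4.2.** *For every $a>0$ there is $\delta>0$ such that $\psi^\sigma_\delta(z)\ge1$ whenever $\sigma z_1\le-a$.*

Proof. Otherwise, for some $\sigma$ and some $\delta_i\to0$, there are curves of weighted length less than $1$ which cross the strip $a/2\le-\sigma z_1\le a$. Take subarcs $\gamma^i$ which lie in the strip and join its two sides. Their lengths lie in $[a/2,2/a]$, and $\int_{\gamma^i}\Delta\le\delta_i$.

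In particular $\min_{\gamma^i}\Delta\to0$, so the subarcs are uniformly bounded. Parametrized with constant speed on $[0,1]$, a subsequence converges uniformly to a Lipschitz curve. This curve crosses the strip and lies in $\Gamma$. It therefore traverses a subarc of $\Gamma$ in finite length, a contradiction. □

Proof of Prop. 4.1. Let first $m=3$, $d=1$. We write $x=(t,z,u,w)\in\mathbf R\times\mathbf R^2\times\mathbf R\times\mathbf R$ and take $f(x)=-t$.

*Step 1: the map $F$.* Put $\beta=(\kappa-1)/4$, $q_t(s)=\operatorname{sign}(s)(|s|-t^2)_+$ and

$$F(x)=\big\{\big(s-z_1,\ z_1W(z_1,s)-z_2,\ \beta(u+q_t(s))\big)\ \big|\ s\in\mathbf R\big\}.$$

Then $F(0)=\mathbf R(1,0,\beta)$, and

$$0\in F(x)\iff z\in\Gamma\ \text{ and }\ u+q_t(z_1)=0. \tag{4.1}$$

We have $|q_{t'}(s)-q_t(s)|\le|t'^2-t^2|$ and, by Lemma 4.1,

$$|z_1'W(z_1',s)-z_1W(z_1,s)|\le(|W(z_1',s)|+2|z_1|)\,|z_1'-z_1|.$$

Varying $x$ with $s$ fixed shows that $F$ is Lipschitz near $0$. The Lipschitz constants in these two estimates tend to zero as $(x,s)\to0$, and $s\to0$ when a point of $G$ tends to the origin. Therefore

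$$\big((\tau,\zeta,0,0),(-\zeta,0)\big)\in C\qquad\text{for all }\tau\in\mathbf R,\ \zeta\in\mathbf R^2. \tag{4.2}$$

*Step 2: the values are retracts.* On a parameter interval $I$, the velocity of the curve $F(x)$ differs from the constant vector $(1,z_1A,0)$ by at most $(9|z_1|+\beta)|I|$ in the $L^1$ norm. The chord has length at least $|I|$. So the arc is at most $1+18|z_1|+2\beta$ times as long as the chord, and this factor is at most $\kappa$ for $x$ near $0$.

The arc-length coordinate $F(x)\to\mathbf R$ is thus $\kappa$-Lipschitz. It extends to a $\kappa$-Lipschitz real function on $\mathbf R^3$ by McShane's formula. Composing the extension with the arc-length parametrization gives the required retraction.

*Step 3: the set $S$.* For $0<t\le1$, let $\delta_0(t)$ be half the supremum of the numbers $\delta\le1$ admissible in Lemma 4.2 for $a=t^2$. Then $\delta_0$ is positive and nondecreasing. The function $\delta(t)=\int_0^t\delta_0$ is increasing and $1$-Lipschitz, and $\delta(t)\le\min\{t,\delta_0(t)\}$.

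Put $\psi^\sigma(t,z)=\psi^\sigma_{\delta(t)}(z)$ for $t>0$, and $\psi^\sigma(0,z)=0$. This function is lower semicontinuous, and it is nonincreasing in $t>0$. Define

$$b(t,z)=\big((t\delta(t)-\Delta(z))_+\big)^2,$$

$$S_\sigma=\{x\mid0\le t\le1,\ u=\sigma b(t,z),\ w\ge\psi^\sigma(t,z)\},\qquad S=S_{+1}\cup S_{-1}.$$

The set $S$ is closed and contains $0$.

*Step 4: the origin is a local solution.* Let $x\in S_\sigma$ be feasible with $t>0$. By (4.1), $z\in\Gamma$, so $b(t,z)>0$ and $q_t(z_1)=-\sigma b(t,z)$. This forces $\sigma z_1<-t^2$, whence $w\ge\psi^\sigma(t,z)\ge1$. Thus all feasible points near $0$ have $t=0$.

*Step 5: tangents to $S$.* We claim that

$$(\tau,\zeta,0,0)\in C_S(0)\qquad\text{for all }\tau\ge0,\ \zeta\in\mathbf R^2. \tag{4.3}$$

For a closed set, $C_S(0)$ is the inner limit of $T_S(x)$ as $x\to0$ in $S$ [11, 6.26]. Take $x\in S_\sigma$ near $0$, and put $(t_\alpha,z_\alpha)=(t+\alpha\tau,z+\alpha\zeta)$ for small $\alpha>0$. Then

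$$|b(t_\alpha,z_\alpha)-b(t,z)|\le2t_\alpha^2(2\tau+|\zeta|)\,\alpha.$$

Suppose first that $b(t,z)>0$. Then $t>0$, and the weight defining $\psi^\sigma(t,\cdot)$ is less than $|z_1|+t$ near $z$. Hence

$$\psi^\sigma(t_\alpha,z_\alpha)\le\psi^\sigma(t,z_\alpha)\le w+\alpha|\zeta|(|z_1|+t).$$

So $S_\sigma$ contains the point $\big(t_\alpha,z_\alpha,\sigma b(t_\alpha,z_\alpha),w+\alpha|\zeta|(|z_1|+t)\big)$.

Suppose next that $b(t,z)=0$. Then $u=0$ and $w\ge0$. Choose $\sigma'=\pm1$ with $\sigma'(z_\alpha)_1\ge0$. Then $\psi^{\sigma'}(t_\alpha,z_\alpha)=0$, so $S_{\sigma'}$ contains the point $(t_\alpha,z_\alpha,\sigma'b(t_\alpha,z_\alpha),w)$.

In both cases $T_S(x)$ contains a vector $(\tau,\zeta,u',w')$ with

$$|u'|\le2t^2(2\tau+|\zeta|),\qquad|w'|\le|\zeta|(|z_1|+t).$$

Letting $x\to0$ proves (4.3).

*Step 6: there is no support multiplier.* Let $(\lambda,y^*)$ with $\lambda\ge0$ satisfy (1.2). Testing the first inclusion with (4.2) and (4.3) gives

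$$\lambda\tau+y_1^*\zeta_1+y_2^*\zeta_2\le0\qquad\text{for all }\tau\ge0,\ \zeta\in\mathbf R^2.$$

Hence $\lambda=y_1^*=y_2^*=0$. The second inclusion says that $y^*\perp(1,0,\beta)$, so $y_3^*=0$ as well.

For general $m$ and $d$, add a free variable $x'\in\mathbf R^{m-d-2}$ and use the map

$$(x,x')\mapsto F(x)\times\mathbf R^{d-1}\times\{x'\}.$$

The first three properties are preserved. The new components of $y^*$ vanish: those in $\mathbf R^{d-1}$ by normality, and the others by the adjoint inclusion. Step 6 then applies unchanged. □

In dimension four no fractal is needed. The next example is of the same nature as Bressan's [2].

**Example 4.1** (semialgebraic data, $m=4$). Let $x=(t,z,w)\in\mathbf R\times\mathbf R^2\times\mathbf R^2$, $f(x)=-t$, $\beta>0$ and

$$F(x)=\big\{\big(e-z,\ \beta(e-\operatorname{Proj}_{t^2B}(e-w))\big)\ \big|\ e\in\mathbf R^2\big\}.$$

The map $F$ is Lipschitz near $0$. Its values are graphs of $\beta$-Lipschitz maps, so (R$_\kappa$) holds with $\kappa=\sqrt{1+\beta^2}$. Keeping $e$ fixed shows that $((\tau,\zeta,0),(-\zeta,0))\in C$.

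For $t>0$ and $|z|>t^2/2$, let $\Theta(t,z)$ be the set of unit vectors $\theta$ with

$$\big|\theta+z/|z|\big|\ge\min\{1,\ |z|/t^2-1/2\}.$$

For all other $(t,z)$, let it be the whole unit circle. Put $S=\{x\mid0\le t\le1,\ w\in t^4\Theta(t,z)\}$.

The centre and the radius of the deleted arc have local Lipschitz constants $O(t^{-2})$. So the map $t^4\Theta$ is continuous, with local Lipschitz constant $O(t^2)$ in the Hausdorff distance. Hence $S$ is closed and $(\tau,\zeta,0)\in C_S(0)$ for $\tau\ge0$.

A feasible point with $t>0$ would satisfy $z=\operatorname{Proj}_{t^2B}(z-w)$ with $w\ne0$. This means $|z|=t^2$ and $w/|w|=-z/|z|$, which $\Theta$ excludes. So $0$ is a solution. Since $F(0)=\{(e,\beta e)\mid e\in\mathbf R^2\}$, the argument of Step 6 shows that no support multiplier exists.

## 5. APPLICATIONS

Consider the discrete-time control problem

$$\varphi(x_N)\to\inf\quad\text{subject to}\quad x_{k+1}\in\Phi_k(x_k)\ \ (0\le k<N),\quad x_0\in S_0,\quad x_N\in S_N. \tag{5.1}$$

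Here $\varphi$ is locally Lipschitz, and the sets $S_0$, $S_N$ and $\Phi_k(x)$ are closed. Let $(\hat x_k)$ be a local solution, and let each $\Phi_k$ be pseudo-Lipschitz at $(\hat x_k,\hat x_{k+1})$. We seek $\lambda\ge0$ and $p_0,\dots,p_N$ such that

$$(-p_k,p_{k+1})\in N_{\operatorname{graph}\Phi_k}(\hat x_k,\hat x_{k+1}),\quad p_0\in N_{S_0}(\hat x_0),\quad-p_N\in\lambda\partial\varphi(\hat x_N)+N_{S_N}(\hat x_N), \tag{5.2}$$

together with the local maximum condition

$$p_{k+1}\in N_{\Phi_k(\hat x_k)}(\hat x_{k+1})\qquad(0\le k<N). \tag{5.3}$$

**Proposition 5.1.** (a) *If $S_N$ is the whole space, then* (5.2) *and* (5.3) *hold with $\lambda=1$ and with the limiting normal cone in* (5.3).

(b) *Let $S_0$ and $S_N$ be Lipschitz retracts on balls centred at $\hat x_0$ and $\hat x_N$. For each $k$, let the sets $\Phi_k(x)$, $x$ near $\hat x_k$, be $\kappa$-retracts on a fixed ball centred at $\hat x_{k+1}$. Then* (5.2) *and* (5.3) *hold with $(\lambda,p_1,\dots,p_N)\ne0$.*

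Proof. Write (5.1) in the form (1.1), with $x=(x_0,\dots,x_N)$, $F(x)=\prod_k(\Phi_k(x_k)-x_{k+1})$, and $S$ given by the endpoint constraints. Then (L) holds.

The linear isomorphism $(x,y)\mapsto\big((x_k,x_{k+1}+y_k)_{k<N},x_N\big)$ carries $G$ onto the product of the graphs of the $\Phi_k$ and a Euclidean space. Hence $x^*\in F^*(y^*;\hat x,0)$ means that

$$x_k^*=a_k-y^*_{k-1}\quad(0\le k\le N),\qquad(a_k,-y_k^*)\in N_{\operatorname{graph}\Phi_k}(\hat x_k,\hat x_{k+1})\quad(0\le k<N),$$

where $a_N=0$ and $y^*_{-1}=0$. With $p_0=-a_0$ and $p_{k+1}=-y_k^*$, relations (1.2) become (5.2) and (5.3).

For (a), take $x\in S$ near $\hat x$. Put $x_0'=x_0$, and let $x'_{k+1}$ be a nearest point of $\Phi_k(x'_k)$ to $x_{k+1}$. Then

$$|x'_{k+1}-x_{k+1}|\le f_1(x)+L|x_k'-x_k|.$$

So $x'$ is feasible and $|x'-x|\le\mathrm{const}\cdot f_1(x)$. This gives (P), and Prop. 2.1 applies.

For (b), products of $\kappa$-Lipschitz retractions are $\kappa$-Lipschitz, so Prop. 3.1(a) applies. □

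## CONCLUSION

Under exact penalization, the support principle needs no convexity or regularity of $F$, as long as the adjoint map is formed with Clarke's cone. Without a constraint qualification, and for pseudo-Lipschitz $F$, convexity of the values can be relaxed to the retract property if $S$ is a Lipschitz retract or if $m\le2$. For $m\ge3$ and general closed $S$, the principle fails for every retraction constant $\kappa>1$.

We have not decided whether it can fail for $m=3$ with semialgebraic data satisfying (L) and (R$_\kappa$). Nor have we determined when limiting normals to $F(\hat x)$ may be used in Prop. 3.1.

## References

[1] *J.-P. Aubin, H. Frankowska:* Set-Valued Analysis. Birkhäuser, Boston 1990.

[2] *A. Bressan:* On the intersection of a Clarke cone with a Boltyanskii cone. SIAM J. Control Optim. 45 (2007), 2054–2064.

[3] *P. H. Dien:* Locally Lipschitzian set-valued maps and generalized extremal problems with inclusion constraints. Acta Math. Vietnam. 8 (1983), 109–122.

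[4] *H. Halkin:* Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control 12 (1974), 229–236.

[5] *G. H. Hardy:* Weierstrass's non-differentiable function. Trans. Amer. Math. Soc. 17 (1916), 301–325.

[6] *E. Michael:* Continuous selections II. Ann. of Math. 64 (1956), 562–580.

[7] *B. S. Mordukhovich:* Variational Analysis and Generalized Differentiation I, II. Springer, Berlin 2006.

[8] *M. Motta, M. Palladino, F. Rampazzo:* Minimizers that are not impulsive minimizers and higher order abnormality. arXiv:2603.11302, 2026.

[9] *J. V. Outrata:* On necessary optimality conditions in a class of optimization problems. Aplikace matematiky 34 (1989), 466–474.

[10] *B. N. Pshenichnyi:* Convex Analysis and Extremal Problems. Nauka, Moscow 1980 (in Russian).

[11] *R. T. Rockafellar, R. J-B Wets:* Variational Analysis. Springer, Berlin 1998.

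[12] *P. H. Sach:* Regularity, calmness and support principle. Optimization 19 (1988), 13–27.

[13] *H. Whitney:* A function not constant on a connected set of critical points. Duke Math. J. 1 (1935), 514–517.
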